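# The Karhunen–Loève basis is optimal for every local choice of the dimension of a Gaussian curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random curve can be approximated by a truncated expansion whose length is chosen after the curve has been seen. The classical optimality properties of the Karhunen–Loève basis concern a length fixed in advance, and do not cover this situation. We prove that, for Gaussian processes and their scale mixtures, this basis is optimal for all lengths at once. Against any nested family of affine subspaces, there is a coupling under which its error is almost surely no larger in every dimension. For Gaussian samples the comparison extends to all the eigenvalues of all the residual Gram matrices, and a converse characterizes the scale mixtures. The best basis and the best local dimension rule follow explicitly. For Gaussian curves, a local dimension with mean $m$ saves at most $2\sqrt m$ components over a global one, and the constant 2 is sharp. For polynomially decaying eigenvalues the saving is asymptotic to an explicit multiple of $m^{1/3}$.

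**Keywords:** Hilbert random elements, Karhunen–Loève expansion, local dimension, stochastic order, elliptical distributions

## 1 Introduction

Most procedures in functional statistics begin by replacing each curve with finitely many coefficients, usually those of the Karhunen–Loève (KL) expansion (see Ramsay and Silverman [2005]). The reason is classical. If $H_d$ is spanned by the first $d$ eigenfunctions of the covariance operator of a centered curve $X$, then

$$\mathbb E\operatorname{dist}^2(X,H_d)\le \mathbb E\operatorname{dist}^2(X,F)\tag{1}$$

for every affine subspace $F$ of dimension $d$. The same subspaces underlie the small-ball probability factorizations of Delaigle and Hall [2010] and Bongiorno and Goia [2017]. By studying the correction term in one of these, Aubin et al. [2021] were led to give each curve its own *local dimension*. They observed numerically that this yields more parsimonious reconstructions than a common dimension.

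Once the dimension depends on the curve, (1) no longer justifies the basis. The performance of a local method depends on the joint law of the errors in all dimensions, and the covariance does not determine that law. This raises three questions: which basis should be used, how should the dimension be chosen, and how much can be gained?

The closest earlier result is due to Boente et al. [2014]. For elliptical laws they strengthen (1) to a stochastic inequality, one dimension at a time. Such an inequality comes from comparing the eigenvalues of two quadratic forms. The rotation that matches the forms changes with $d$, so it says nothing about a dimension selected from the curve. Wasilkowski [1986] allows a varying number of measurements, but that number may depend only on the measurements already made.

Another kind of adaptivity, which keeps the $M$ largest coefficients, is the subject of a conjecture of Mallat and Zeitouni [2011]. There, KL optimality was proved up to a universal constant by Litvak and Tikhomirov [2018], and up to a factor $1+O(M^{-1/2})$ in retained energy by Gao et al. [2026]. In that problem the number of coefficients is fixed and their positions are free. Here the number is free and the order is fixed. The conjecture is not settled in this paper.

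The aim of this work is to answer the three questions. The main result states that, if $X$ is a Gaussian process or a scale mixture of one and $F_0\subset F_1\subset\cdots$ are affine subspaces with $\dim F_d=d$, there is a copy $X^*$ of $X$ such that

$$\operatorname{dist}(X^*,H_d)\le\operatorname{dist}(X,F_d)\qquad\text{for all }d\ge0,\text{ almost surely.}\tag{2}$$

Hence any basis combined with any selection rule can be matched by the KL basis, with the same distribution of dimensions and no larger error. There is no loss of constants and no assumption on the eigenvalues.

The proof moves all the $F_d$ by the flow $e^{-t\Sigma^{-1}}$, where $\Sigma$ is the covariance. It rests on one identity: the velocity of each squared error is the log-likelihood ratio of a reflection that leaves all the errors unchanged. The flow is a continuous form of the QR algorithm (see Deift et al. [1983]). Pairing a point with its mirror image is the idea behind two-point symmetrization (Baernstein and Taylor [1976]). For samples, the reflections are a real analogue of the Gelfand–Cetlin action of Guillemin and Sternberg [1983].

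Section 2 fixes the setting. Section 3 states the comparison, its extension to samples and a converse. Section 4 derives the optimal local criterion and measures its advantage. The proofs are in the Appendix.

## 2 Preliminaries: nested approximations

Let $H$ be a real, separable, infinite dimensional Hilbert space, such as $\mathcal L^2_{[0,1]}$. Let $\Sigma=\sum_j\lambda_j\,\xi_j\otimes\xi_j$, where $(\xi_j)$ is orthonormal, $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_j\lambda_j<\infty$. Write $H_0=\{0\}$ and $H_d=\operatorname{span}\{\xi_1,\dots,\xi_d\}$. Let $\Pi_d$ be the projector onto $H_d$ and put $\Pi_d^\perp=I-\Pi_d$. The curve is

$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,Z_j\,\xi_j .$$

Centering it at the origin is no restriction, because affine competitors will be allowed. The following assumptions will be used.

**(A1)** $Z_j=\varrho N_j$, where the $N_j$ are independent standard Gaussian variables and $\varrho\ge0$ is independent of them.

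**(A2)** Assumption (A1) holds with $\varrho=1$, that is, $X$ is Gaussian.

Assumption (A1) requires no moments. When $\Sigma$ has infinite rank, it describes all elliptical laws (Boente et al. [2014]).

A *chain* $\mathcal F$ is a sequence of affine subspaces

$$F_d=a+E_d,\qquad E_d=\operatorname{span}\{e_1,\dots,e_d\},\qquad d\ge0,$$

where $a\in H$ and the $e_j$ are linearly independent. The KL chain is $\mathcal H=(H_d)$. The *residual profile* of $x$ along $\mathcal F$ is the sequence $(\operatorname{dist}(x,F_d))_{d\ge0}$. It bounds from below the errors of every expansion in the system $(e_j)$ centered at $a$, however the coefficients are computed. For Gaussian $X$, the correction factor of Aubin et al. [2021] depends on one entry of such a profile:

$$C_d(x,h)=\mathbb E\left(1-h^{-2}\operatorname{dist}^2(X,x+H_d)\right)_+^{d/2}.$$

For countable families $U=(U_i)$ and $V=(V_i)$ of real random variables, write $U\preceq V$ if copies of $U$ and $V$ can be defined on one probability space so that $U_i\le V_i$ for all $i$ almost surely. The known comparison for a single entry is recalled for reference only.

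**Proposition 1** (Boente et al. [2014]) *Let $X$ be centered and elliptical with scatter operator $\Sigma$, and let $\lambda_d>\lambda_{d+1}$. Then $\|\Pi_d^\perp X\|\preceq\operatorname{dist}(X,E)$ for every linear subspace $E$ of dimension $d$.*

## 3 The residual profile

### 3.1 A comparison in all dimensions at once

**Theorem 2** *Under (A1), every chain $\mathcal F$ satisfies*

$$\big(\|\Pi_d^\perp X\|\big)_{d\ge0}\preceq\big(\operatorname{dist}(X,F_d)\big)_{d\ge0}.$$

*Equivalently, $X$ can be coupled with a copy $X^*$ so that (2) holds. If $F_0=\{0\}$, then also $\|X^*\|=\|X\|$ almost surely.*

In particular, for arbitrary radii $h_d$,

$$\mathbb P\big(\operatorname{dist}(X,F_d)\le h_d\text{ for some }d\big)\le\mathbb P\big(\|\Pi_d^\perp X\|\le h_d\text{ for some }d\big),$$

although these unions of tubes are not convex in general. The same holds with "for all $d$" in place of "for some $d$".

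Two examples show that Theorem 2 is not a formal consequence of Proposition 1.

- *Nesting is needed.* Let $X$ be standard Gaussian in $\mathbb R^3$, let $F_1$ be a line through the origin and let $F_2=F_1^\perp$. Each distance has the same law as its KL counterpart, so (2) would force equalities. This is impossible, since $\operatorname{dist}(X,F_2)>\operatorname{dist}(X,F_1)$ with positive probability.
- *Elliptical symmetry is not enough in finite dimension.* Let $X=(2\cos U,\sin U)$ with $U$ uniform on $[0,2\pi]$. Take $F_0=\{0\}$ and let $F_1$ be the diagonal. Here $\|X\|$ determines $|\sin U|$, so (2) would give $|\sin U|\le\operatorname{dist}(X,F_1)$ almost surely. This fails near the points where the diagonal meets the ellipse.

Theorem 2 is deduced from a result for samples. Given $X_1,\dots,X_n$, let $r_{d,i}$ be the difference between $X_i$ and its orthogonal projection on $F_d$. Denote by

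$$\ell^{\mathcal F}_{d,1}\ge\dots\ge\ell^{\mathcal F}_{d,n}$$

the eigenvalues of the Gram matrix $\Gamma_d=(\langle r_{d,i},r_{d,j}\rangle)_{i,j\le n}$. The nonzero ones are also the nonzero eigenvalues of $\sum_i r_{d,i}\otimes r_{d,i}$.

**Theorem 3** *Let $X_1,\dots,X_n$ be independent copies of $X$, and assume (A2). For every $n\ge1$ and every chain $\mathcal F$,*

$$\big(\ell^{\mathcal H}_{d,k}\big)_{d\ge0,\;k\le n}\preceq\big(\ell^{\mathcal F}_{d,k}\big)_{d\ge0,\;k\le n}.$$

As $n\to\infty$, this reduces to the Courant–Fischer inequalities for the compressions of $\Sigma$. For finite $n$, the sum $\sum_{j>k}\ell^{\mathcal F}_{d,j}$ is the total squared error left when $F_d$ is enlarged by the $k$ directions that best fit the sample. The KL chain therefore remains optimal when a group of curves receives some directions of its own, even if both $d$ and $k$ are chosen from the data.

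### 3.2 A characterization result

Say that a random element *has an optimal chain* if, among the chains with $F_0=\{0\}$, there is one whose residual profile is smaller than all the others in the order $\preceq$.

**Theorem 4** *Let $X$ have the same law as $-X$, with $\mathbb E\|X\|^2<\infty$ and a covariance operator of infinite rank. The following statements are equivalent:*

*i) $TX$ has an optimal chain for every bounded linear operator $T$ on $H$;*

*ii) $TX$ has an optimal chain for every such $T$ of finite rank;*

*iii) the law of $X$ is of the form (A1).*

### 3.3 Estimated eigenfunctions

The comparison is stable under perturbations of the law. Let $W_2$ denote the quadratic Wasserstein distance on $H$.

**Proposition 5** *Let $X$ and $Y$ be square integrable. Suppose that $Y$ satisfies (A1), with KL chain $(\widehat H_d)$, while $X$ is arbitrary. For every chain $\mathcal F$, one can couple $X$ with a copy $X^*$ and a variable $\eta\ge0$ so that $\mathbb E\eta^2\le4W_2^2(X,Y)$ and, almost surely,*

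$$\operatorname{dist}(X^*,\widehat H_d)\le\operatorname{dist}(X,F_d)+\eta\qquad\text{for all }d\ge0.$$

For example, let $X$ satisfy (A1) with $\mathbb E\varrho^2=1$, and let $\widehat\Sigma$ be the empirical covariance of an independent training sample. Conditionally on that sample, define $Y$ by replacing $\Sigma$ with $\widehat\Sigma$. Then $W_2(X,Y)\le\|\Sigma^{1/2}-\widehat\Sigma^{1/2}\|_{HS}$. This controls the cost of estimating the eigenfunctions uniformly in $d$, with no condition on the spectral gaps.

## 4 Local dimension selection

### 4.1 The optimal criterion

A *rule* is any random variable $D\in\{0,1,2,\dots\}$ defined jointly with $X$. It may depend on the whole curve and on additional randomness. The best error attainable with mean dimension $m$ is

$$R^{\mathrm{loc}}(m)=\inf\left\{\mathbb E\operatorname{dist}^2(X,F_D):\ \mathcal F\text{ a chain},\ D\text{ a rule},\ \mathbb ED\le m\right\}.$$

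For $\tau>0$, let $d_\tau(x)$ be the smallest minimizer of

$$d\longmapsto\|\Pi_d^\perp x\|^2+\tau d.\tag{3}$$

**Theorem 6** *Assume (A1).*

*(i) Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing, and let the costs $c_d\ge0$ tend to infinity. The minimum of*

$$\mathbb E\big[L(\operatorname{dist}(X,F_D))+c_D\big]$$

*over all chains and rules is attained by the KL chain and a rule that minimizes $L(\|\Pi_d^\perp X\|)+c_d$.*

*(ii) Suppose also that $\varrho>0$ almost surely, $\mathbb E\varrho^2=1$ and all $\lambda_j>0$. For each $m>0$ there is $\tau>0$ with $\mathbb E\,d_\tau(X)=m$, and*

$$R^{\mathrm{loc}}(m)=\mathbb E\big\|\Pi^\perp_{d_\tau(X)}X\big\|^2=\max_{t>0}\Big\{\mathbb E\min_{d\ge0}\big(\|\Pi_d^\perp X\|^2+td\big)-tm\Big\}.\tag{4}$$

By conditioning, the theorem also applies to chains and rules built from an independent training sample. Thus, for a new curve with the law of $X$, criterion (3) is at least as accurate in mean square as any such method with the same mean dimension. This includes the method based on the correction factor.

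### 4.2 The number of components saved

From now on $X$ is centered with covariance $\Sigma$, and all $\lambda_j>0$. Let $R(d)=\sum_{j>d}\lambda_j$ be the error of the global dimension $d$, and extend $R$ to $[0,\infty)$ by linear interpolation. Randomizing between two consecutive dimensions shows that $R^{\mathrm{loc}}\le R$. Define the *saving* $\Delta(m)\in[0,\infty]$ by

$$R\big(m+\Delta(m)\big)=R^{\mathrm{loc}}(m).$$

A global truncation needs $\Delta(m)$ extra components to match the best local method.

**Theorem 7** *Assume (A2).*

*(i) For every spectrum and every $m>0$, one has $\Delta(m)\le2\sqrt m$. No smaller constant is valid for all spectra, even if $m$ is required to be large.*

*(ii) If $j(1-\lambda_{j+1}/\lambda_j)\to\beta\in(1,\infty)$, then, as $m\to\infty$,*

$$\Delta(m)\sim\omega\left(\frac{4m}{\beta}\right)^{1/3},\qquad\omega=\mathbb E\max_{t\in\mathbb R}\left(B(t)-\frac{t^2}{2}\right),$$

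*where $B$ is a two-sided standard Brownian motion.*

Brownian motion with a parabolic drift is the usual limit in cube-root problems, going back to Chernoff [1964]. Janson et al. [2010] give $\omega\approx0.996$. For the Wiener process $\beta=2$, so the saving is asymptotic to $\omega(2m)^{1/3}$.

Theorem 4 rules out a general extension of Theorem 2, but the order of the bound in (i) holds much more widely. For $f\in\ell^2$ put $Z(f)=\sum_jf_jZ_j$, a series that converges in quadratic mean.

**(A3)** There are $\alpha>2$ and $\kappa<\infty$ such that every orthonormal family $f_1,\dots,f_r$ in $\ell^2$ satisfies

$$\mathbb E\Big|\sum_{i\le r}\big(Z(f_i)^2-1\big)\Big|^\alpha\le\kappa\,r^{\alpha/2}.$$

By the moment inequality for quadratic forms of Whittle [1960], (A3) holds when the $Z_j$ are independent and $\sup_j\mathbb E|Z_j|^{2\alpha}<\infty$. Independent standardized Student scores with five degrees of freedom are an example.

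**Theorem 8** *Under (A3), $\Delta(m)\le C\sqrt m$ for all $m\ge1$, where $C$ depends only on $\alpha$ and $\kappa$.*

Heterogeneous populations allow larger savings. Under (A1), let $\varrho$ equal $0$ or $\sqrt2$ with equal probabilities, and let $m$ be an integer. Giving dimension $2m$ to the nonzero curves and dimension $0$ to the others shows that $\Delta(m)\ge m$.

## A Appendix

The technical lemmas invoked below are stated and proved in Section A.3.

### A.1 Proofs of the results of Section 3

A *test function* is a bounded $C^1$ function of finitely many coordinates which has bounded gradient and is nondecreasing in each coordinate.

**Proof of Theorem 3.** By Lemma 11, it suffices to prove that every test function $\Phi$ satisfies

$$\mathbb E\,\Phi(\ell^{\mathcal H})\le\mathbb E\,\Phi(\ell^{\mathcal F}).\tag{5}$$

FIRST STEP. Replace $H$ by $\mathbb R^p$, suppose that $\lambda_1>\dots>\lambda_p>0$, and put $K=\Sigma^{-1}$. A chain is now a finite sequence $F_0\subset\dots\subset F_{p-1}$. The only eigenvalues that do not vanish identically are those indexed by

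$$\mathcal I=\{(d,k):0\le d<p,\ 1\le k\le\min(n,p-d)\}.$$

Call $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$ *regular* for $\mathcal F$ if $\ell_{d,k}$ is a positive simple eigenvalue of $\Gamma_d$ for each $(d,k)\in\mathcal I$. The map from $x$ to its residuals at level $d$ is affine and onto $(E_d^\perp)^n$. Almost every rectangular matrix has distinct positive singular values. Hence almost every $x$ is regular.

Let $q_{d,i}$ be the projection of $x_i$ on $F_d$, so that $r_{d,i}=x_i-q_{d,i}$. For regular $x$ and $(d,k)\in\mathcal I$, choose a unit eigenvector $c\in\mathbb R^n$ of $\Gamma_d$ for $\ell_{d,k}$, and set

$$r=\sum_ic_ir_{d,i},\qquad q=\sum_ic_iq_{d,i},\qquad w^{\mathcal F}_{d,k}(x)=2\langle r,Kq\rangle.\tag{6}$$

The last quantity does not depend on the sign of $c$.

For each $t$, the subspaces $e^{-tK}F_d$ form a chain $\mathcal F(t)$. Put $J(t)=\mathbb E\,\Phi(\ell^{\mathcal F(t)})$. Lemma 9 and dominated convergence show that $J$ is differentiable at every $t$, with

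$$J'(t)=\sum_{(d,k)\in\mathcal I}\mathbb E\Big[\partial_{d,k}\Phi\big(\ell^{\mathcal F(t)}\big)\,w_{d,k}^{\mathcal F(t)}\Big].$$

Each term is nonpositive by Lemma 10, applied to $\mathcal F(t)$. Therefore $J$ is nonincreasing.

SECOND STEP. Suppose also that all leading principal minors of the matrix $(\langle e_i,\xi_j\rangle)$ are nonzero. Then $E_d$ has a basis of the form $\xi_i+\sum_{j>d}b_{ij}\xi_j$, $i\le d$. Consequently $e^{-tK}E_d$ has the basis

$$\xi_i+\sum_{j>d}b_{ij}\,e^{-t(1/\lambda_j-1/\lambda_i)}\,\xi_j,\qquad i\le d,$$

which converges to $\xi_1,\dots,\xi_d$ as $t\to\infty$. Moreover $e^{-tK}a\to0$. Thus $J(t)\to\mathbb E\,\Phi(\ell^{\mathcal H})$, and (5) follows.

Both sides of (5) are continuous in $(\lambda_j)$ and in the linearly independent vectors $(e_j)$. The restrictions imposed so far hold on a dense set. Hence (5) holds in $\mathbb R^p$ for all chains and all $\lambda_1\ge\dots\ge\lambda_p\ge0$.

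THIRD STEP. Return to $H$, and let $\Phi$ involve only the levels $d\le N$. For $s>N$, let $V$ be the finite dimensional linear span of $H_s$ and $F_N$. Complete $F_0,\dots,F_N$ to a chain in $V$. Complete $\xi_1,\dots,\xi_s$ to an orthonormal basis of $V$, giving eigenvalue zero to the added vectors. The second step yields (5) for the sample $\Pi_sX_1,\dots,\Pi_sX_n$. Since $\Pi_sX_i\to X_i$ almost surely, dominated convergence gives (5) for the original sample. ■

**Proof of Theorem 2.** For $n=1$ one has $\ell^{\mathcal F}_{d,1}=\operatorname{dist}^2(X,F_d)$. Given $\varrho$, the curve is Gaussian with covariance $\varrho^2\Sigma$ and KL chain $\mathcal H$. So (5) holds conditionally on $\varrho$, and hence unconditionally. Lemma 11 provides an ordered coupling of the two profiles.

Now draw $X^*$ from the conditional law of the curve given its KL profile, and draw $X$ from the conditional law given its profile along $\mathcal F$. This gives (2). If $F_0=\{0\}$, then $\|X^*\|\le\|X\|$. These two variables have the same law, so they are equal almost surely. ■

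**Proof of Theorem 4.** Linear images of a law of the form (A1) have the same form. Thus iii) implies i) by Theorem 2. Clearly i) implies ii).

Assume ii). Put $Z_j=\langle X,\xi_j\rangle/\sqrt{\lambda_j}$ and $Y=\sum_{j\le p}Z_j\xi_j$, which is a finite rank image of $X$. Let the unit vector $u$ span the line in an optimal chain for $Y$, and let $v\in H_p$ be any unit vector. Comparing with a chain whose line is $\mathbb Rv$ gives a copy $Y^*$ of $Y$ such that

$$\|Y^*\|\le\|Y\|,\qquad\|Y^*\|^2-\langle Y^*,u\rangle^2\le\|Y\|^2-\langle Y,v\rangle^2.$$

The first inequality is an equality almost surely, so $\langle Y^*,u\rangle^2\ge\langle Y,v\rangle^2$. The left side has mean $\|\Pi_pu\|^2\le1$ and the right side has mean $1$. The two sides are therefore equal almost surely.

It follows that the law of $\langle Y,v\rangle^2$ does not depend on $v$. By symmetry, neither does the law of $\langle Y,v\rangle$. Hence $(Z_1,\dots,Z_p)$ is rotation invariant for every $p$. By the theorem of Schoenberg [1938], an infinite sequence with this property is a scale mixture of independent standard Gaussian variables. This is iii). ■

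**Proof of Proposition 5.** Take the pair $(Y,Y^*)$ given by Theorem 2. Using conditional laws, attach $X$ to $Y$ and $X^*$ to $Y^*$ by optimal Wasserstein couplings. The distance to a set is 1-Lipschitz, so the claim holds with $\eta=\|X-Y\|+\|X^*-Y^*\|$. ■

### A.2 Proofs of the theorems of Section 4

Write $T_d=\|\Pi_d^\perp X\|^2$. We use the following inequality of Kingman [1962]. If the $U_i$ are independent and identically distributed with mean $-\varepsilon<0$ and variance $\sigma^2$, then

$$\mathbb E\sup_{d\ge0}(U_1+\dots+U_d)\le\frac{\sigma^2}{2\varepsilon}.\tag{7}$$

**Proof of Theorem 6.** For every chain and rule, Theorem 2 gives

$$\mathbb E\big[L(\operatorname{dist}(X,F_D))+c_D\big]\ge\mathbb E\min_d\big[L(\operatorname{dist}(X,F_d))+c_d\big]\ge\mathbb E\min_d\big[L(\|\Pi_d^\perp X\|)+c_d\big].$$

The minima exist because $c_d\to\infty$. This proves (i).

For (ii), comparison with $d=0$ in (3) gives $d_\tau(X)\le\|X\|^2/\tau$. For $d\ne d'$, the variable $T_d-T_{d'}$ has no atoms. So, for fixed $\tau$, the minimizer is almost surely unique, and is then constant in a neighbourhood of $\tau$. By dominated convergence, $\tau\mapsto\mathbb E\,d_\tau(X)$ is continuous and tends to $0$ as $\tau\to\infty$.

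As $\tau\to0$, one has $T_{d_\tau(X)}\le\min_d(T_d+\tau d)\to0$. Since every $T_d$ is positive, $d_\tau(X)\to\infty$, and so does its mean by Fatou's lemma. Thus every $m>0$ equals $\mathbb E\,d_\tau(X)$ for some $\tau$.

Finally, (i) shows that, whenever $\mathbb ED\le m$ and $t>0$,

$$\mathbb E\operatorname{dist}^2(X,F_D)\ge\mathbb E\min_d(T_d+td)-tm.$$

Equality holds for $\mathcal F=\mathcal H$, $D=d_\tau(X)$ and $t=\tau$. ■

**Proof of Theorem 7 (i).** Let $S_d$ be the partial sums of independent variables distributed as $N_1^2-1$, and put

$$\psi(\varepsilon)=\mathbb E\sup_{d\ge0}(S_d-\varepsilon d).$$

By (7), $\psi(\varepsilon)\le1/\varepsilon$. By Theorem 6 it is enough to consider the KL chain. In Lemma 12 the variables $Z(f_i)$ are independent and standard Gaussian. So, if $\mathbb ED\le m$,

$$\mathbb E\sum_{i\le D}Z(f_i)^2\le(1+\varepsilon)m+\psi(\varepsilon)\le m+2\sqrt m\tag{8}$$

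for $\varepsilon=m^{-1/2}$. Lemma 12 with $s=m+2\sqrt m$ gives the bound.

For sharpness, Donsker's theorem and Fatou's lemma give

$$\liminf_{\varepsilon\to0}\varepsilon\psi(\varepsilon)\ge\mathbb E\sup_{t\ge0}\big(\sqrt2B(t)-t\big)=1,$$

so that $\psi(\varepsilon)\sim1/\varepsilon$. Take $S_d=\sum_{j\le d}(Z_j^2-1)$, let $D$ maximize $S_d-\varepsilon d$, and set $m=\mathbb ED$. Evaluating the suprema at $D$ gives, for $0<\eta<1$,

$$\psi(\varepsilon)-\psi((1+\eta)\varepsilon)\le\eta\varepsilon m\le\psi((1-\eta)\varepsilon)-\psi(\varepsilon).$$

Letting $\varepsilon\to0$ and then $\eta\to0$ yields $m\sim\varepsilon^{-2}$. Hence $\mathbb ES_D=\psi(\varepsilon)+\varepsilon m\sim2\sqrt m$.

Now fix $\varepsilon$ and use this rule with $\lambda_j=\theta^j$, where $0<\theta<1$. Since $R(0)-R(s)\le s$ for all $s$,

$$m+\Delta(m)\ge R(0)-R^{\mathrm{loc}}(m)\ge\mathbb E\sum_{j\le D}\theta^jZ_j^2.$$

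As $\theta\uparrow1$, the right side increases to $m+\mathbb ES_D$. Thus $\Delta(m)/\sqrt m$ can be arbitrarily close to 2 with $m$ arbitrarily large. ■

**Proof of Theorem 7 (ii).** For $\tau>0$, let $k=k(\tau)$ be the number of eigenvalues that are at least $\tau$. Define

$$Y_d=\sum_{j\le d}\Big(\frac{\lambda_j}{\tau}Z_j^2-1\Big),\qquad g(\tau)=\mathbb E\max_{d\ge0}(Y_d-Y_k),\qquad\Lambda_\tau(s)=R(k)+\tau(k-s).$$

The function $\Lambda_\tau$ is the supporting line of slope $-\tau$ of the convex function $R$. Since $T_d+\tau d=\|X\|^2-\tau Y_d$, formula (4) becomes

$$R^{\mathrm{loc}}(m)=\max_{\tau>0}\Lambda_\tau\big(m+g(\tau)\big).\tag{9}$$

FIRST STEP. We show that $g(\tau)\sim ck^{1/3}$ as $\tau\to0$, where $c=\omega(4/\beta)^{1/3}$. Fix $A>0$ and let $l=\lfloor Ak^{2/3}\rfloor$. The hypothesis on the eigenvalues gives, uniformly for $|i|\le l$,

$$\lambda_{k+i}/\tau=1-\beta i/k+o(k^{-1/3}).$$

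In the centered part of $Y_{k+i}-Y_k$, replacing the weights $\lambda_j/\tau$ by 1 causes a maximal error of $o(k^{1/3})$ in $L^2$, by Doob's inequality. Donsker's theorem then shows that, on $[-A,A]$,

$$k^{-1/3}\big(Y_{k+\lfloor tk^{2/3}\rfloor}-Y_k\big)\ \Longrightarrow\ \sqrt2B(t)-\beta t^2/2.$$

The rescaled maxima over this window are bounded in $L^2$, so their expectations converge too.

Put $\rho_\pm=\lambda_{k\pm l}/\tau$. To the right of the window, the increments of $Y$ are at most $\rho_+Z_j^2-1$. Moving leftwards from the window, they are at most $1-\rho_-Z_j^2$. By (7), the expected global maximum exceeds the expected maximum over the window by at most

$$\frac{\rho_+^2}{1-\rho_+}+\frac{\rho_-^2}{\rho_--1}=(2+o(1))\frac{k^{1/3}}{\beta A}.$$

Letting $A\to\infty$ gives $k^{-1/3}g(\tau)\to\mathbb E\max_t(\sqrt2B(t)-\beta t^2/2)$. This limit equals $c$ by Brownian scaling.

SECOND STEP. Fix $0<\varepsilon<c$, put $s_\pm=m+(c\pm\varepsilon)m^{1/3}$, and let $m$ be large. For $\tau=\lambda_{\lceil s_+\rceil}$ one has $k\sim m$ and $\Lambda_\tau(s_+)=R(s_+)$. The first step gives $m+g(\tau)\le s_+$. Hence $R^{\mathrm{loc}}(m)\ge R(s_+)$ by (9).

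For the other bound, choose $\eta\in(0,1)$ with $c(1-\eta)^{1/3}>c-\varepsilon$. If $k(\tau)\ge(1-\eta)m$, then $m+g(\tau)\ge s_-$, and so $\Lambda_\tau(m+g(\tau))\le R(s_-)$. If $k(\tau)<(1-\eta)m$, then

$$R(m)-\Lambda_\tau(m)=\int_k^m(\tau-\lambda_{\lceil u\rceil})\,du\ge\frac{\eta m}2\big(\lambda_{\lceil(1-\eta)m\rceil}-\lambda_{\lceil(1-\eta/2)m\rceil}\big)\ge c'm\lambda_{\lceil m\rceil}$$

with $c'=c'(\eta,\beta)>0$, because $(\lambda_j)$ is regularly varying with index $-\beta$. On the other hand, $R(m)-R(s_-)\le cm^{1/3}\lambda_{\lceil m\rceil}$. Since $g\ge0$, we again get $\Lambda_\tau(m+g(\tau))\le R(s_-)$.

By (9), $R(s_+)\le R^{\mathrm{loc}}(m)\le R(s_-)$ for all large $m$, which is the claim. ■

**Proof of Theorem 8.** Given a chain, apply Lemma 12 to the linear spaces $E_0=\{0\}$ and $E_{d+1}=\operatorname{span}F_d$, with the rule $D+1$. Put $m'=m+1$ and $\varepsilon=m'^{-1/2}$. As in (8), Lemma 13 gives

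$$\mathbb E\sum_{i\le D+1}Z(f_i)^2\le m'+(1+C_0)\sqrt{m'}=:s$$

for every orthonormal sequence $(f_i)$. Hence $\mathbb E\operatorname{dist}^2(X,F_D)\ge R(s)$, and $\Delta(m)\le1+(1+C_0)\sqrt{m+1}$. ■

### A.3 Technical lemmas

Lemmas 9 and 10 use the finite dimensional notation of the first step of the proof of Theorem 3.

**Lemma 9** *On each bounded interval, $t\mapsto\ell^{\mathcal F(t)}_{d,k}(x)$ is Lipschitz with constant $C(1+|x|^2)$, where $C$ does not depend on $x$. If $x$ is regular for $\mathcal F(t)$, its derivative at $t$ is $w^{\mathcal F(t)}_{d,k}(x)$.*

**Proof.** Omit the index $d$. The projection of $x_i$ on $e^{-tK}F_d$ can be written as $q_i(t)=e^{-tK}b_i(t)$, where $b_i$ is a smooth curve in $F_d$. Therefore

$$\dot r_i=Kq_i-e^{-tK}\dot b_i.$$

The last vector lies in $e^{-tK}E_d$, so it is orthogonal to every residual $r_j$. It follows that

$$\dot\Gamma_{ij}=\langle Kq_i,r_j\rangle+\langle r_i,Kq_j\rangle.$$

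Both $\|q_i\|$ and $\|r_i\|$ are at most $\|x_i\|+\|e^{-tK}a\|$. Ordered eigenvalues are 1-Lipschitz for the operator norm, which proves the first claim. A simple eigenvalue with unit eigenvector $c$ has derivative $c^{\mathsf T}\dot\Gamma c=2\langle r,Kq\rangle$, which proves the second. ■

**Lemma 10** *Fix a chain and $(d,k)\in\mathcal I$. Write $\ell$ for the whole array of eigenvalues, and let $w=w_{d,k}$. For every bounded Borel function $h\ge0$,*

$$\mathbb E[h(\ell)\,w]=\tfrac12\,\mathbb E\big[h(\ell)\,w\,(1-e^{w})\big]\le0.$$

**Proof.** Let $\gamma$ be the Gaussian density of the sample. Let $\Omega$ be the set of $x$ for which $\ell_{d,k}$ is positive and simple; it has full measure. With $c$, $r$ and $q$ as in (6), define $\iota$ on $\Omega$ by

$$\iota(x)_i=x_i-2c_ir,\qquad i=1,\dots,n.$$

This map does not depend on the sign of $c$. We prove four properties.

*(a) The array is unchanged: $\ell(\iota x)=\ell(x)$.* The eigenvector equation gives $\langle r_{d,i},r\rangle=\ell_{d,k}c_i$ and $\|r\|^2=\ell_{d,k}$. Since $r\perp E_d$, also $\langle x_i-a,r\rangle=\ell_{d,k}c_i$. Hence

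$$\iota(x)_i-a=O_x(x_i-a),\qquad O_x=I-2\,\frac{r\otimes r}{\|r\|^2}.$$

For $j\le d$, the reflection $O_x$ fixes $E_j$ pointwise. It maps each $r_{j,i}$ to $O_xr_{j,i}$ and leaves $q_{j,i}$ and $\Gamma_j$ unchanged.

For $j>d$, the nonzero eigenvalues of $\Gamma_j$ are those of $Q_jSQ_j$, where $Q_j$ projects onto $E_j^\perp$ and $S=\sum_ir_{d,i}\otimes r_{d,i}$. The map $\iota$ replaces $S$ by $O_xSO_x$. But $Sr=\ell_{d,k}r$, so $O_xSO_x=S$.

*(b) The velocity changes sign: $w(\iota x)=-w(x)$.* Since $\Gamma_d$ is unchanged, the same $c$ can be used at $\iota x$. Then $q$ is unchanged and $r$ becomes $-r$.

*(c) The velocity is the log-likelihood ratio: $\gamma(\iota x)=e^{w(x)}\gamma(x)$.* Using $\sum_ic_ix_i=q+r$ and $\sum_ic_i^2=1$,

$$\sum_i\langle\iota(x)_i,K\iota(x)_i\rangle-\sum_i\langle x_i,Kx_i\rangle=-4\langle r,K(q+r)\rangle+4\langle r,Kr\rangle=-2w(x).$$

*(d) The map $\iota$ preserves Lebesgue measure.* Let $G$ be the compact group of orthogonal maps that fix $E_d$ pointwise, with Haar probability measure $dg$. It acts on samples by $(g\cdot x)_i=a+g(x_i-a)$. This action preserves Lebesgue measure, the matrix $\Gamma_d$ and the set $\Omega$. Moreover $O_x\in G$, and

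$$\iota(g\cdot x)=g\cdot\iota(x)=(gO_x)\cdot x.$$

For Borel $f\ge0$, the invariance of Lebesgue measure and of Haar measure gives

$$\int f(\iota x)\,dx=\iint f\big((gO_x)\cdot x\big)\,dg\,dx=\iint f(g\cdot x)\,dg\,dx=\int f(x)\,dx.$$

To conclude, note that $w$ has at most quadratic growth, so $h(\ell)w\gamma$ is integrable. Changing variables by $\iota$ and using (a)–(d) gives

$$\int h(\ell)\,w\,\gamma\,dx=-\int h(\ell)\,w\,e^{w}\gamma\,dx.$$

Averaging the two sides proves the identity. The inequality follows from $w(1-e^w)\le0$. ■

**Lemma 11** *Let $U$ and $V$ be random sequences. If $\mathbb E\,\Phi(U)\le\mathbb E\,\Phi(V)$ for every test function $\Phi$, then $U\preceq V$.*

**Proof.** Let $A\subset\mathbb R^N$ be a nonempty closed increasing set. The functions $(1-j\operatorname{dist}(\cdot,A))_+$ are nondecreasing and Lipschitz, so by mollification they are uniform limits of test functions. They decrease to the indicator of $A$ as $j\to\infty$. Hence

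$$\mathbb P\big((U_i)_{i\le N}\in A\big)\le\mathbb P\big((V_i)_{i\le N}\in A\big).$$

By Strassen's theorem (Strassen [1965]; Kamae et al. [1977, Theorem 1]), these inequalities are equivalent to the existence of a coupling with $U_i\le V_i$ for $i\le N$. Extend it to a coupling of the entire sequences by conditional laws. Couplings with fixed marginals form a tight family. Any weak limit point as $N\to\infty$ gives probability one to each closed set $\{u_i\le v_i\}$. ■

**Lemma 12** *Let $X$ be as in Section 4.2. Let $E_0\subset E_1\subset\cdots$ be linear subspaces with $\dim E_d\le d$, let $s>0$, and put $\tau=\lambda_{\lceil s\rceil}$. There is an orthonormal sequence $(f_i)$ in $\ell^2$ such that every rule $D$ satisfies*

$$\mathbb E\operatorname{dist}^2(X,E_D)\ge R(s)+\tau\Big(s-\mathbb E\sum_{i\le D}Z(f_i)^2\Big).$$

**Proof.** Put $\nu_j=\min(\lambda_j,\tau)$. Define the contraction $P:H\to\ell^2$ by $(Px)_j=\sqrt{\nu_j/\lambda_j}\,\langle x,\xi_j\rangle$. Let $M$ be the diagonal operator on $\ell^2$ with entries $\sqrt{\nu_j}$. Then $\langle PX,u\rangle=Z(Mu)$ and $\|M\|^2\le\tau$.

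The spaces $MPE_d$ are nested and have dimension at most $d$. So there is an orthonormal sequence $(f_i)$ with $MPE_d\subset\operatorname{span}\{f_1,\dots,f_d\}$ for all $d$. By the Cauchy–Schwarz inequality, almost surely every unit vector $u\in PE_d$ satisfies $\langle PX,u\rangle^2\le\tau\sum_{i\le d}Z(f_i)^2$. Thus, almost surely for all $d$,

$$\operatorname{dist}^2(X,E_d)\ge\operatorname{dist}^2(PX,PE_d)\ge\|PX\|^2-\tau\sum_{i\le d}Z(f_i)^2.$$

Set $d=D$ and use $\mathbb E\|PX\|^2=\sum_j\nu_j=R(s)+\tau s$. ■

**Lemma 13** *Assume (A3). Let $(f_i)$ be orthonormal and put $S_d=\sum_{i\le d}(Z(f_i)^2-1)$. There is $C_0=C_0(\alpha,\kappa)$ such that*

$$\mathbb E\sup_{d\ge0}(S_d-\varepsilon d)\le C_0/\varepsilon,\qquad0<\varepsilon\le1.$$

**Proof.** This is the standard dyadic argument. Let $M_l=\max_{d\le2^l}|S_d|$. Each $S_d$ with $d\le2^l$ is a sum over dyadic blocks, with at most one block of each length $2^i$. There are $2^{l-i}$ blocks of that length. Since $\alpha>2$,

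$$\|M_l\|_{L^\alpha}\le\sum_{i=0}^l\big(2^{l-i}\kappa\,2^{i\alpha/2}\big)^{1/\alpha}\le C_12^{l/2}.$$

Choose $l_0$ with $2^{l_0}\le\varepsilon^{-2}<2^{l_0+1}$. Then

$$\sup_d(S_d-\varepsilon d)\le M_{l_0}+\sum_{l>l_0}\big(M_l-\varepsilon2^{l-1}\big)_+.$$

Because $(y-b)_+\le y^\alpha b^{1-\alpha}$ for $y\ge0$ and $b>0$, the expectation of the right side is at most

$$\frac{C_1}\varepsilon+C_1^\alpha\,2^{\alpha-1}\varepsilon^{1-\alpha}\sum_{l>l_0}2^{l(1-\alpha/2)}\le\frac{C_0}\varepsilon.\qquad■$$
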